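# Nearly Bayes-Optimal Recursive Prediction for Sparse Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse Markov chain of order $m$ on $J$ symbols divides its $J^m$ states into classes with a common transition vector. Bayesian prediction calls for an average over all such partitions, and the known exact methods take time doubly exponential in $m$. We show that, for a fixed alphabet, nearly the same predictive performance is available without examining any partition. A deterministic one-pass algorithm uses $O(\log^{2J+1}n)$ arithmetic operations per symbol and candidate order. For every sequence of length $n$ and every prior that is exchangeable over the states, its total log-loss exceeds that of the Bayesian average by $O(\bar K\log^{2J+2}n)$, where $\bar K$ is the posterior mean number of occupied classes. The excess is also $O(n^{(J-1)/(J+1)}\log^4n)$, whatever the value of $\bar K$. Both bounds are optimal in the worst case up to logarithmic factors. The proof rests on a local polynomial approximation of Bayesian predictive probabilities as functions of the transition counts.

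**Keywords:** data compression, empirical Bayes, exchangeable partitions, recursive learning, sparse Markov chains.

## 1 Introduction

A Markov chain of high order can be learned only if its states share information. Context trees pool states that have a common recent past. Their success owes much to context-tree weighting, which averages over all trees in time linear in the sequence length (Willems et al., 1995; Kontoyiannis et al., 2022). Sparse Markov chains (SMC) allow any states to be pooled (García and González-López, 2010; Jääskinen et al., 2014), but no comparable algorithm has been available for them. Averaging over arbitrary partitions by known recursions takes time exponential in the number $N=J^m$ of states (Willems et al., 1996; Kohonen and Corander, 2013).

Work on SMC models has therefore concentrated on selecting one partition, for example by convex clustering (Majumder et al., 2022). Xiong et al. (2016) approximated the posterior mode by merging neighbors in a Delaunay triangulation. Their models predicted bacterial DNA better than the context-tree methods they tested. Their guarantee, however, concerns a single merging decision as the sequence length tends to infinity. It leaves open whether a fast deterministic algorithm can deliver the predictive power of the Bayesian SMC model, particularly when many states are seen only a few times.

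The closest guarantees that we know come from multitask prediction with expert advice, with states as tasks and grid points of the probability simplex as experts. Abernethy et al. (2007) showed that the ideal average for general experts is as hard to compute as a permanent. Koolen et al. (2012) and Herbster et al. (2020) gave algorithms whose time per symbol is linear in the number of experts, here a power of $n$. With $k\ge2$ classes, their bounds charge $\log k+(k-1)\log\frac{k}{k-1}$ per state. This exceeds the cost of naming the classes by a total of order $N$. Enumerating $k$-tuples of grid points and their weights removes the overhead but takes time $n^{\Omega(k)}$. Sampling weights on the whole grid, as for universal portfolios (Kalai and Vempala, 2002), takes polynomial time but gives an excess loss bound that is a power of $n$ even for $k=2$.

For a fixed alphabet, we obtain polylogarithmic time per symbol and order together with polylogarithmic excess loss per class. The excess does not depend on the number of states. It is measured against the full Bayesian average, simultaneously for all exchangeable priors. No stationarity, mixing, positivity or separation of the classes is assumed.

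The method learns the next symbol as a function of the counts of the current state. Estimating a Bayes rule directly goes back to Robbins (1956) and is called $f$-modeling by Efron (2014). Secondary estimation in compression is a heuristic relative (Shkarin, 2002). Polynomial approximation of mixtures, and the regularization of Bayes rules by a density floor, are also established tools (Ghosal and van der Vaart, 2001; Jiang and Zhang, 2009). Our contribution is a fixed division of the count vectors into cells with two properties. Every regularized Bayes rule is almost a polynomial of logarithmic degree on each cell, and each class influences only polylogarithmically many cells.

Section 2 defines the models and priors. Section 3 gives the main theorem and the algorithm, and Section 4 treats optimality. Limitations are discussed in Section 5. The longer proofs are in the Appendix.

## 2 Sparse Markov chain models and their priors

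Fix $\mathcal X=\{1,\dots,J\}$ with $J\ge2$, and let $\Delta$ be its probability simplex. We observe $\mathbf x=x_1\cdots x_n$, where $n>J$, and consider orders $0\le m\le M$, where $M\le n$. The initial symbols $x_{1-M},\dots,x_0$ are fixed. Logarithms are natural. Constants $C$, and those implied by $O(\cdot)$, depend only on $J$ and may change between occurrences.

At order $m$, the state at time $t$ is $i_t=(x_{t-1},\dots,x_{t-m})$. Let $\mathbf n_i$ be the vector of counts of the symbols that follow state $i$, and call $i$ *visited* if $\mathbf n_i\ne0$. For a count vector $a$, write $|a|=\sum_ja_j$ and $\theta^a=\prod_j\theta_j^{a_j}$, with $0^0=1$.

**Definition 1** (Sparse Markov chain). *An SMC $(S,\mathcal P)$ of order $m$ consists of a partition $S=\{s_1,\dots,s_k\}$ of $\mathcal X^m$ and vectors $\mathcal P=\{\boldsymbol\theta_1,\dots,\boldsymbol\theta_k\}\subset\Delta$. A state $i\in s_c$ has transition vector $\mathbf p_i=\boldsymbol\theta_c$. The likelihood is $p(\mathbf x|S,\mathcal P)=\prod_i\mathbf p_i^{\mathbf n_i}$.*

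**Definition 2** (Exchangeable prior). *A prior $\Pi$ on the order $m\le M$ and the array $(\mathbf p_i)_{i\in\mathcal X^m}$ is exchangeable if, given $m$, the law of the array is invariant under all permutations of $\mathcal X^m$. Its marginal likelihood is*
$$p_\Pi(\mathbf x)=E_\Pi\prod_i\mathbf p_i^{\mathbf n_i}.$$
*We write $K$ for the number of distinct transition vectors among the visited states, and $\bar K(\mathbf x)$ for its posterior mean.*

The total log-loss of exact Bayesian prediction is $-\log p_\Pi(\mathbf x)$. A *predictor* $Q$ is a distribution on $\mathcal X^n$, specified by its successive conditional distributions. Its *regret* with respect to $\Pi$ is $\log p_\Pi(\mathbf x)-\log Q(\mathbf x)$.

**Example 1.** Xiong et al. (2016) consider the uniform prior on partitions, the Dirichlet process prior $p(S)\propto\beta^k\prod_c\Gamma(|s_c|)$, and a prior that is uniform on the number of classes. With independent, identically distributed Dirichlet vectors for the classes, all three are exchangeable. They remain so when the hyperparameters and the order are given priors.

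**Example 2.** Fix $m$ and draw the vectors $\mathbf p_i$ independently from a distribution $G$ on $\Delta$. The marginal likelihood is
$$P_G(\mathbf x)=\prod_iF_G(\mathbf n_i),\qquad F_G(a)=\int\theta^a\,G(d\theta).\tag{1}$$
When $G$ is uniform on $k$ points, this is the assignment of vectors to states used in the simulations of Xiong et al. (2016).

The next example shows that averaging can be much better than describing a single partition and then coding the data with it.

**Example 3.** Let $J=2$, $m\ge4$, $N=2^m$ and $n=2N$. Take a de Bruijn cycle through all the states and double its edges. Two states that differ only in their oldest symbol have the same two possible successors. For $3/8$ of these pairs, replace their two double edges by the four single edges. The graph remains connected and balanced, so it has an Euler circuit. In the resulting sequence, the count vectors $(2,0)$, $(0,2)$ and $(1,1)$ have proportions $5/16$, $5/16$ and $6/16$. If $G$ is uniform on $(1/4,3/4)$ and $(3/4,1/4)$, then $P_G(\mathbf x)\ge2^{-0.978n}$. In contrast, every SMC of order $m$ satisfies
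$$p(\mathbf x|S,\mathcal P)\prod_c(|s_c|/N)^{|s_c|}\le2^{-n}.$$
To see this, replace the proportions $|s_c|/N$ by free probability weights and maximize. For fixed weights and vectors, states with equal counts can be given the same class. The five groupings of the three count vectors have optimal negative logarithms per state $2\log2\approx1.386$, $1.427$, $1.427$, $1.615$ and $2.048$.

## 3 Learning the predictive distribution from sequence data

We count arithmetic operations on real numbers, including comparisons, integer parts, square roots, logarithms and exponentials.

**Theorem 1.** *There is a deterministic predictor $Q$, depending only on $J$, $n$ and $M$, that uses $O((M+1)\log^{2J+1}n)$ operations per symbol and has the following property. For every exchangeable prior $\Pi$ and every $\mathbf x\in\mathcal X^n$ with $p_\Pi(\mathbf x)>0$,*
$$\log\frac{p_\Pi(\mathbf x)}{Q(\mathbf x)}\le C\min\Big\{\bar K(\mathbf x)\log^{2J+2}n,\ \ n^{\frac{J-1}{J+1}}\log^4n\Big\}.\tag{2}$$

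*Proof.* The predictor and its cost are given below. The bound (2) is proved in Appendix A.4. □

Under (1), a state with current counts $a$ emits $j$ with probability $F_G(a+e_j)/F_G(a)$, where $e_j$ is the $j$th unit vector. The same function of $a$ serves all states. We learn it by local regression, without estimating $G$.

**Cells.** Put
$$L=\lceil2(J+5)\log n\rceil,\qquad\gamma=24J^2,\qquad B=144\gamma^2L.$$
For a count vector $a\ne0$, let
$$\tau(a)=\exp\big(\lfloor B\log|a|\rfloor/B\big),\qquad\omega_j(a)=\sqrt{B\tau(a)a_j/|a|}.$$
Two such vectors are in the same *cell* if they agree in
$$\tau(a),\qquad\lfloor\omega_j(a)\rfloor,\qquad\min\{a_j,L\}\qquad(j=1,\dots,J).\tag{3}$$
The zero vector forms its own cell.

The *reference vector* $b$ of a cell is the first of its members that the algorithm meets. For $b\neq0$, let $j^*$ index a largest coordinate of $b$. For $a$ in the cell, set
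$$\zeta=\frac{|a|}{|b|}-1,\qquad\delta_j=a_j-(1+\zeta)b_j,\qquad\rho_j=\min\Big\{\frac{b_j}L,\sqrt{\frac{b_j}L}\Big\}.$$
Define local coordinates $v=v(a)\in\mathbb R^J$ by
$$v_{j^*}=\gamma L\zeta,\qquad v_j=\gamma\delta_j/\rho_j\quad(j\ne j^*,\ b_j>0),\tag{4}$$
and $v_j=0$ otherwise. In the zero cell, $v=0$. Let $\Phi(a)$ be the vector of all monomials in $v(a)$ of total degree at most $L$. Its dimension is $R=\binom{L+J}{J}=O(L^J)$.

**Forecasters.** A symbol is identified by asking the questions "is it $j$?" for $j=1,\dots,J-1$, stopping at the first yes. Each pair of a cell and a question $j$ has its own $2L+1$ forecasters.

The *default* forecaster has initial weight $1-1/n$. It gives the answer yes the probability $(a_j+1)/\sum_{j'\ge j}(a_{j'}+1)$.

The others are indexed by $\sigma\in\{\text{yes},\text{no}\}$ and $\ell\in\{1,\dots,L\}$, and have initial weight $1/(2Ln)$ each. Such a forecaster stores a vector $w\in\mathbb R^R$ and a matrix $A$, initially $0$ and the identity. Given $\Phi=\Phi(a)$, it finds the point $y$ of $[1/3,4/3]$ nearest to $w^\top\Phi$, and gives the answer $\sigma$ the probability $2^{-\ell}y$. Let $f(y)$, equal to $2^{-\ell}y$ or $1-2^{-\ell}y$, be the probability it gave to the observed answer. It then performs, in this order,
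$$\hat w=w+\frac{y-w^\top\Phi}{\Phi^\top A^{-1}\Phi}A^{-1}\Phi,\qquad g=-\frac{f'(y)}{f(y)}\Phi,\qquad A\leftarrow A+\tfrac14gg^\top,\qquad w\leftarrow\hat w-A^{-1}g.\tag{5}$$
This is the online Newton step of Hazan et al. (2007), with the slab projection of Luo et al. (2016).

> **Algorithm 1:** Recursive prediction from count vectors at order $m$.
>
> **Data:** The sequence $\mathbf x$, one symbol at a time.
> **Result:** The conditional distributions of a predictor $Q_m$.
>
> **for** $t=1,\dots,n$ **do**
> 1. Read the current count vector $a$ of the state $i_t$ and find its cell. If the cell is new, record $b=a$ and initialize its forecasters.
> 2. For $j<J$, let $\pi_j$ be the weighted mean of the probabilities of yes given by this cell's forecasters for question $j$. Set $\pi_J=1$.
> 3. Give symbol $j$ the probability $\pi_j\prod_{j'<j}(1-\pi_{j'})$, and observe $x_t$.
> 4. For each question $j\le\min\{x_t,J-1\}$, update this cell's weights by Bayes' rule and apply (5) to its non-default forecasters.
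> 5. Add $e_{x_t}$ to the count vector of $i_t$.
>
> **end**

The essential property of the algorithm is the following.

**Proposition 1.** *For every order $m$, every $\mathbf x\in\mathcal X^n$ and every distribution $G$ supported on at most $k$ points of $\Delta$,*
$$P_G(\mathbf x)\le\exp(CkL^{2J+2})\,Q_m(\mathbf x).$$

*Proof.* See Appendix A.3. □

The order is handled by averaging:
$$Q(\mathbf x)=\frac1{M+1}\sum_{m=0}^MQ_m(\mathbf x).\tag{6}$$
The conditional distributions of $Q$ are those of the $Q_m$, weighted by their probabilities of the past.

The counts for all orders are reached along one path of a trie of depth $M$. A cell is found in a balanced search tree in $O(\log n)$ operations. At each order, $O(L)$ forecasters are used or initialized per symbol. Each costs $O(R^2)$ operations when $A^{-1}$ is maintained by rank-one updates. This gives the cost stated in Theorem 1.

## 4 Optimality results

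We first consider data generated by the Bayesian model. In this case $Q$ approximates the exact posterior predictive distributions themselves.

**Corollary 1.** *Let $\Pi$ be exchangeable and let $\mathbf x$ have distribution $p_\Pi$. Then*
$$\sum_{t=1}^nE\,\mathrm{KL}\big(p_\Pi(\cdot|x_1^{t-1})\,\big\|\,Q(\cdot|x_1^{t-1})\big)\le C\,E[K]\log^{2J+2}n.\tag{7}$$
*No predictor improves on the expected total log-loss of $Q$ by more than the right side. For the Dirichlet process prior of Example 1, with any prior on the order, the right side is at most $C(1+\beta)\log^{2J+3}n$.*

*Proof.* By the chain rule, the sum equals $E\log(p_\Pi(\mathbf x)/Q(\mathbf x))$. Apply (2) and $E\bar K(\mathbf x)=E[K]$. The second claim holds because $p_\Pi$ minimizes the expected log-loss.

For the last claim, condition on the order and suppose that a new state is reached after $r$ others have been visited. The likelihood so far depends only on the classes and vectors of those $r$ states. Given these, the new state opens a class with probability $\beta/(\beta+r)$. Hence $E[K]\le\sum_{r=0}^{n-1}\beta/(\beta+r)\le1+\beta(1+\log n)$. □

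In particular, take any SMC with $k$ classes and permute its transition vectors among the states at random. An oracle that is told the order, the $k$ vectors and the class sizes gains at most $Ck\log^{2J+2}n$ over $Q$ in expectation. This holds even if $J^m$ is comparable to $n$ or larger.

Second, we compare $Q$ with the best single SMC in hindsight.

**Corollary 2.** *Let $(S,\mathcal P)$ be an SMC of order $m\le M$ with $k$ classes. Suppose that $\mathbf x$ visits $V$ states, of which $V_c$ lie in $s_c$. Then*
$$\log\frac{p(\mathbf x|S,\mathcal P)}{Q(\mathbf x)}\le\sum_{c:V_c>0}V_c\log\frac V{V_c}+Ck\log^{2J+2}n\le J^m\log k+Ck\log^{2J+2}n.$$

*Proof.* Let $G$ give mass $V_c/V$ to $\boldsymbol\theta_c$. Keeping one term in each factor of (1) gives $P_G(\mathbf x)\ge p(\mathbf x|S,\mathcal P)\prod_c(V_c/V)^{V_c}$. Now use Proposition 1 and (6). □

Example 3 shows that Theorem 1 can be stronger than this comparison at the same order, by an amount linear in $n$.

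Finally, we give lower bounds that hold regardless of running time.

**Theorem 2.** *There is $c_0=c_0(J)>0$ with the following property. Let $1\le m\le M$, $N=J^m$ and*
$$\kappa=c_0\Big(\frac n{N\log^4n}\Big)^{(J-1)/2},$$
*and let $Q'$ be any predictor.*

*(a) If $2\le k\le\kappa$, there are an SMC of order $m$ with at most $k$ classes and a sequence $\mathbf x$ such that*
$$\log\frac{p(\mathbf x|S,\mathcal P)}{Q'(\mathbf x)}\ge N\log k-\log2.$$

*(b) If $N\le\kappa$, there are an exchangeable prior $\Pi$ on chains of order $m$, so that $K\le N$, and a sequence $\mathbf x$ such that*
$$\log\frac{p_\Pi(\mathbf x)}{Q'(\mathbf x)}\ge N\log\frac\kappa N-\log2.$$

*Proof.* See Appendix A.5. □

By part (a) and Corollary 2, if $k\ge2$ and $n\ge CJ^mk^{2/(J-1)}\log^4n$, the minimax regret over SMC models of order $m$ with at most $k$ classes is
$$J^m\log k+O(k\log^{2J+2}n),$$
and $Q$ attains this value. The first term dominates as soon as $J^m$ is much larger than $k\log^{2J+2}n$.

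For part (b), suppose that $M\ge\log_Jn$ and that $n$ is large. If $J\le k\le n^\alpha$ for a fixed $\alpha<(J-1)/(J+1)$, take $N$ to be the largest power of $J$ not exceeding $k$. Every predictor then has worst-case regret at least of order $k\log n$ against priors with at most $k$ classes. Taking instead the largest $N$ with $eN\le\kappa$ gives regret at least of order $(n/\log^4n)^{(J-1)/(J+1)}$. Thus both terms of (2) are optimal in the worst case up to logarithmic factors.

## 5 Discussion

Over a fixed alphabet, the size of the partition space is no obstacle to nearly optimal prediction. The benefit of pooling can be obtained by learning one function of the count vector, at a cost governed by the number of classes. Averaging $Q$ with context-tree weighting retains the guarantees of both methods, with an additional loss of $\log2$. The proof of Proposition 1 does not use the way in which the states $i_t$ arise. It therefore applies to any labels known before the symbol is predicted, including spaced contexts and interleaved tasks.

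The results have several limitations. The algorithm returns predictions and does not estimate the partition. For an individual sequence, (2) bounds only the total loss, while closeness of the predictive distributions is proved on average under the model. Our constants are far too large for the bounds to be informative at ordinary sample sizes, and we have not tested the method numerically. The exponent of the logarithm also grows with $J$. It remains open whether regret $O(k\log n)$ is attainable in comparable time, and whether the dependence on the alphabet size can be made polynomial.

## Appendix

Put $\lambda(a)=\max_\theta\theta^a$ and $D_a(\theta)=\log(\lambda(a)/\theta^a)$. Thus $D_0=0$, and $D_a(\theta)=|a|\,\mathrm{KL}(a/|a|\,\|\,\theta)$ for $a\ne0$.

Let $U$ be the uniform distribution on $\Delta$. Then
$$F_U(a)=\binom{|a|}{a_1,\dots,a_J}^{-1}\binom{|a|+J-1}{J-1}^{-1}.$$
A multinomial probability is at most one, so $F_U(a)\ge n^{1-J}\lambda(a)$ for $|a|<n$. Also $F_U(a+e_j)/F_U(a)=(a_j+1)/(|a|+J)\ge n^{-2}$. Hence
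$$\tfrac1nF_U(a+e_j)\ge n^{-J-2}\lambda(a)\qquad(|a|<n).\tag{8}$$

Given $G$, we use the regularized distribution
$$H=(1-1/n)G+U/n.$$
The *$H$-forecast* for question $j$ at counts $a$ gives yes the probability $F_H(a+e_j)/\sum_{j'\ge j}F_H(a+e_{j'})$. The default forecast is the same expression with $U$ in place of $H$.

### A.1 Geometry of the cells

**Lemma 1.** *(i) If $a$ lies in a cell with reference vector $b$, then $a$ and $b$ have the same support and $\|v(a)\|_\infty\le1/2$.*

*(ii) For each $\theta\in\Delta$, at most $CL^{J+1}$ cells contain a vector $a$ with $|a|<n$ and $D_a(\theta)\le L$.*

*Proof.* (i) Assume $b\ne0$. The supports agree by the last label in (3). Both $|a|$ and $|b|$ lie in $[\tau,\tau e^{1/B})$, so $|\zeta|\le2/B$ and $|v_{j^*}|\le1/2$.

Let $j\ne j^*$. If $0<b_j<L$, then $a_j=b_j$ and $|v_j|=\gamma L|\zeta|\le1/2$. If $b_j\ge L$, then $|\omega_j(a)-\omega_j(b)|<1$ and $\omega_j(b)\le\sqrt{Bb_j}$ give
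$$|\delta_j|=\frac{|a|}{B\tau}\big|\omega_j(a)^2-\omega_j(b)^2\big|\le\frac2B\big(2\sqrt{Bb_j}+1\big)\le6\sqrt{\frac{b_j}B}=\frac{\rho_j}{2\gamma}.$$

(ii) There are $O(L^J)$ vectors with $|a|<JL$, so we may restrict attention to $|a|\ge JL$. Fix $\tau(a)=\tau$, which has $O(L^2)$ possible values, and an index $j_0$ of a largest coordinate of $a$.

The inequality $\mathrm{KL}(u\|\theta)\ge\sum_j(\sqrt{u_j}-\sqrt{\theta_j})^2$ gives
$$\big|\omega_j(a)-\sqrt{B\tau\theta_j}\big|\le\sqrt{BL}=O(L).$$
Hence the pair $(\lfloor\omega_j(a)\rfloor,\min\{a_j,L\})$ takes $O(L)$ values with $a_j\ge L$. For each fixed $a_j<L$, the number $\omega_j(a)$ ranges over an interval of length at most $\sqrt{BL}/(2B)<1$. The pair therefore takes $O(L)$ values in all, and the coordinates other than $j_0$ contribute $O(L^{J-1})$ choices.

Suppose that $a$ and $a'$ share all these choices. Since $\sum_j\omega_j^2=B\tau$ for both vectors,
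$$|\omega_{j_0}(a)^2-\omega_{j_0}(a')^2|\le2J\sqrt{B\tau},\qquad\omega_{j_0}(a)+\omega_{j_0}(a')\ge2\sqrt{B\tau/J}.$$
So $|\omega_{j_0}(a)-\omega_{j_0}(a')|\le J^{3/2}$. Moreover $a_{j_0}\ge L$. The last coordinate thus contributes $O(1)$ choices. □

### A.2 Polynomial approximation and regression

**Lemma 2.** *Let $G$ be any distribution on $\Delta$. Fix a question and a cell whose reference vector satisfies $|b|<n$. There are $\sigma\in\{\mathrm{yes},\mathrm{no}\}$, $\ell\in\{1,\dots,L\}$ and $w^*\in\mathbb R^R$ with $\|w^*\|^2\le2$ such that, for every $a$ in the cell:*

*(i) $y^*(a)=w^{*\top}\Phi(a)$ lies in $[1/3,4/3]$;*

*(ii) the forecast that gives $\sigma$ the probability $2^{-\ell}y^*(a)$ gives each answer at least $e^{-1/n}$ times its probability under the $H$-forecast.*

*Proof.* Suppose first that $b\ne0$. Put $u=b/|b|$ and $D=D_b$.

*Step 1: the likelihood changes little within a cell.* In this step, sums run over the support of $b$. For $\theta$ with $D(\theta)<\infty$, let $\eta_j=\log(\theta_j/u_j)$, and put $\psi(\eta)=e^\eta-1-\eta$. Then
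$$\sum_jb_j\eta_j=-D,\qquad\sum_jb_j\psi(\eta_j)=|b|\Big(\sum_j\theta_j-1\Big)+D\le D.$$

We have $\psi(\eta)\ge\eta^2/(2+|\eta|)$. This is clear for $\eta\ge0$, and for $\eta<0$ it is equivalent to $\tanh(|\eta|/2)\le|\eta|/2$. Considering $|\eta|\le\varepsilon$ and $|\eta|>\varepsilon$ separately gives
$$\varepsilon|\eta|\le3\psi(\eta)+\varepsilon^2\qquad(0<\varepsilon\le1).$$
Apply this with $\varepsilon=\min\{1,\sqrt{L/b_j}\}$, for which $\rho_j=b_j\varepsilon/L$ and $b_j\varepsilon^2\le L$. Summing over $j$ yields
$$\sum_j\rho_j|\eta_j|\le3D/L+J.\tag{9}$$

Since $a=(1+\zeta)b+\delta$ and $\sum_j\delta_j=0$, the definition (4) gives
$$\frac{\theta^a}{u^a}=e^{-D+W(v(a),\theta)},\qquad W(v,\theta)=\frac1\gamma\Big(-v_{j^*}\frac DL+\sum_{j\ne j^*}v_j\rho_j(\eta_j-\eta_{j^*})\Big).$$
Use $\rho_j\le\rho_{j^*}$, (9) and $J^2+3J+1\le3J^2$. For every complex vector $v$ we obtain
$$|W(v,\theta)|\le\frac{\|v\|_\infty}\gamma\Big(\frac DL+J\Big(\frac{3D}L+J\Big)\Big)\le\frac{\|v\|_\infty}8\max\Big\{1,\frac DL\Big\}.\tag{10}$$

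*Step 2: truncation.* For $j=1,\dots,J$, define the entire function
$$Z_j(v)=\int_{\{D\le L\}}\theta_j\,e^{-D(\theta)+W(v,\theta)}\,H(d\theta).$$
If $L<D(\theta)<\infty$, then (10) and Lemma 1(i) give $\theta^a/u^a\le e^{-D/2}\le n^{-J-5}$. If $D(\theta)=\infty$, then $\theta^a=0$ because $a$ and $b$ have the same support. Therefore
$$0\le F_H(a+e_j)/u^a-Z_j(v(a))\le n^{-J-5}.$$
At $a=b$ we have $v=0$ and $u^b=\lambda(b)$, so (8) gives $Z_j(0)\ge\frac{26}{27}n^{-J-2}$.

By (10) and $e^{1/8}-1<1/7$,
$$|Z_j(v)-Z_j(0)|\le Z_j(0)/7\qquad(v\in\mathbb C^J,\ \|v\|_\infty\le1).\tag{11}$$
It follows that $Z_j(v(a))\ge\frac12n^{-J-2}$, and hence
$$1\le\frac{F_H(a+e_j)}{u^aZ_j(v(a))}\le1+2n^{-3}.\tag{12}$$
In the zero cell, all statements of this step hold with $D=W=0$ and $u^a=1$. The rest of the proof covers both cases.

*Step 3: Taylor expansion.* In the $H$-forecast, replace each $F_H(a+e_j)$ by $Z_j(v)$. Let $h(v)$ be the resulting expression for the probability of an answer $\sigma$, chosen so that $h(0)\le1/2$. Since $\sum_jZ_j(0)\le1$, we have $h(0)\ge\frac12n^{-J-2}>2^{-L}$. Choose $\ell\in\{1,\dots,L\}$ with $2^{-\ell-1}<h(0)\le2^{-\ell}$.

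The numerator and denominator of $h$ are sums of functions $Z_j$. By (11), $\varphi=h/h(0)-1$ is holomorphic near the closed unit polydisc, where
$$|\varphi|\le\frac{2/7}{6/7}=\frac13.$$
Also $\varphi(0)=0$. The Taylor coefficients of $\varphi$ are real, and their squares sum to at most $1/9$ by Parseval's identity.

Let $\|v\|_\infty\le1/2$. Cauchy's estimate for $z\mapsto\varphi(zv)$ on $|z|\le2$ bounds the homogeneous term of degree $r$ by $2^{-r}/3$. The Taylor polynomial $\varphi_L$ of total degree $L$ therefore satisfies
$$|\varphi_L(v)|\le1/3,\qquad|\varphi(v)-\varphi_L(v)|\le2^{-L}/3.$$

Let $w^*$ be the coefficient vector of $2^\ell h(0)(1+\varphi_L)$. Then $\|w^*\|^2\le10/9$ and (i) holds. Moreover,
$$|2^{-\ell}y^*(a)-h(v(a))|\le h(0)2^{-L}/3.$$
Both $h(v(a))$ and $1-h(v(a))$ are at least $2h(0)/3$, so the relative error for either answer is at most $2^{-L}\le n^{-3}$. Together with (12), this shows that the ratio in (ii) is at least $(1-n^{-3})/(1+2n^{-3})\ge e^{-1/n}$. □

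The next lemma is the standard analysis of the online Newton step, included for completeness.

**Lemma 3.** *Suppose that a forecaster is updated by (5) at most $n$ times. Let $\|w^*\|^2\le2$, and suppose that $y^*=w^{*\top}\Phi\in[1/3,4/3]$ on each occasion. Then, summing over these occasions,*
$$\sum\log\frac{f(y^*)}{f(y)}\le1+2R\log(1+3n).$$

*Proof.* Consider one update, from $(w,A)$ to $(w_+,A_+)$. We have $|f'(y)/f(y)|\le3$ and $|y-y^*|\le1$. Since $f$ is affine and $\hat w^\top\Phi=y$,
$$z:=g^\top(\hat w-w^*)=f(y^*)/f(y)-1\in(-1,3].$$
On this interval, $\log(1+z)\le z-z^2/8$.

Write $\|\xi\|_A^2=\xi^\top A\xi$. The vector $\hat w$ is the projection of $w$, in this norm, onto the slab $\{\xi:\xi^\top\Phi\in[1/3,4/3]\}$, which contains $w^*$. Hence
$$\|w_+-w^*\|_{A_+}^2=\|\hat w-w^*\|_A^2+\tfrac14z^2-2z+g^\top A_+^{-1}g\le\|w-w^*\|_A^2-2\log(1+z)+g^\top A_+^{-1}g.$$
Furthermore,
$$\tfrac14g^\top A_+^{-1}g=1-\frac{\det A}{\det A_+}\le\log\frac{\det A_+}{\det A}.$$
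Summation gives the bound $\|w^*\|^2/2+2\log\det A_{\rm final}$. Lemma 1(i) gives $\|\Phi\|^2\le R$, so the final trace is at most $R(1+3n)$. The final determinant is therefore at most $(1+3n)^R$. □

### A.3 Proof of Proposition 1

At most $n$ states are visited, so
$$P_H(\mathbf x)\ge(1-1/n)^nP_G(\mathbf x)\ge P_G(\mathbf x)/4.$$
Let $a^{(t)}$ be the count vector read at time $t$, so that $|a^{(t)}|<n$. Telescoping within each state gives
$$P_H(\mathbf x)=\prod_{t=1}^n\frac{F_H(a^{(t)}+e_{x_t})}{F_H(a^{(t)})}.$$
Since $\sum_jF_H(a+e_j)=F_H(a)$, this is the product of the $H$-forecast probabilities of all the observed answers. There are at most $Jn$ answers.

Group the answers by cell and question. By the Bayes update, the contribution of a group to $Q_m(\mathbf x)$ is the average, under the initial weights, of the forecasters' products of probabilities. It is at least any single term of that average.

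Call a cell *active* if it contains a vector $a$ with $|a|<n$ and $D_a(\theta)\le L$ for some support point $\theta$ of $G$. By Lemma 1(ii), there are at most $CkL^{J+1}$ active cells. For a group of $T$ answers in an active cell, use the forecaster $(\sigma,\ell)$ of Lemma 2. By Lemmas 2 and 3, the group contributes at most
$$\log(2Ln)+1+2R\log(1+3n)+T/n\le CL^{J+1}+T/n$$
to $\log(P_H(\mathbf x)/Q_m(\mathbf x))$.

In an inactive cell, every vector $a$ that is read satisfies
$$F_G(a+e_j)\le F_G(a)\le e^{-L}\lambda(a).$$
By (8), $F_H(a+e_j)$ then lies between $F_U(a+e_j)/n$ and $1+1/n$ times that number, for every $j$. The default forecaster thus gives each answer at least $e^{-1/n}$ times its probability under the $H$-forecast. A group of $T\ge1$ answers contributes at most
$$-\log(1-1/n)+T/n\le3T/n.$$

Adding over all groups gives $\log(P_H(\mathbf x)/Q_m(\mathbf x))\le CkL^{2J+2}+3J$, which proves the proposition. □

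### A.4 Proof of the bound in Theorem 1

Fix $\mathbf x$, an order $m$ and an integer $k\ge1$. Let $\mathcal V$ be the set of visited states. Consider an array with $K\le k$, and let $G$ be the empirical distribution of $(\mathbf p_i)_{i\in\mathcal V}$.

A sample of $|\mathcal V|$ independent draws from $G$ has empirical distribution exactly $G$ with probability at least $(n+1)^{-k}$. Indeed, $G$ is a most probable one among at most $(n+1)^k$ possible empirical distributions (Cover and Thomas, 2006, Section 11.1). Conditionally on this event, the sample is a uniformly random rearrangement of $(\mathbf p_i)_{i\in\mathcal V}$. Summing over the permutations $\pi$ of $\mathcal V$, and using Proposition 1 and (6), we get
$$\frac1{|\mathcal V|!}\sum_\pi\prod_{i\in\mathcal V}\mathbf p_{\pi(i)}^{\mathbf n_i}\le(n+1)^kP_G(\mathbf x)\le e^{CkL^{2J+2}}Q(\mathbf x).$$
Given $m$, both the prior and the event $\{K\le k\}$ are invariant under these permutations. Integrating over this event, and then over $m$, yields
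$$p_\Pi(\mathbf x)\,\Pi(K\le k\mid\mathbf x)\le e^{CkL^{2J+2}}Q(\mathbf x).\tag{13}$$
For $k=\lfloor2\bar K(\mathbf x)\rfloor$, the posterior probability is at least $1/2$ by Markov's inequality. This proves the first bound in (2).

For the second bound, we round the transition vectors at random. The square-root grid used here has the same scaling as channel quantization (Kartowsky and Tal, 2017). Let $0<\varepsilon\le1$ and $\theta\in\Delta$. If $\theta_j\le\varepsilon^2$, put $\mu_j=\varepsilon^2$. Otherwise choose the integer $r\ge1$ with
$$r^2\varepsilon^2<\theta_j\le(r+1)^2\varepsilon^2,$$
and let $\mu_j$ take the two endpoint values with probabilities such that $E\log\mu_j=\log\theta_j$. The logarithms of the endpoints differ by at most $2/r$. The error bound for linear interpolation of the exponential function therefore gives
$$E\mu_j-\theta_j\le\tfrac18(2/r)^2(r+1)^2\varepsilon^2\le2\varepsilon^2.$$

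Set $\theta'=\mu/\sum_j\mu_j$. Two applications of Jensen's inequality give
$$E\log\theta'_j\ge\log\theta_j-2J\varepsilon^2,\qquad E(\theta')^a\ge e^{-2J\varepsilon^2|a|}\theta^a.$$
The vector $(\sqrt{\mu_j}/\varepsilon)_j$ has integer coordinates and lies within distance $\sqrt J$ of the sphere of radius $1/\varepsilon$. Hence $\theta'$ belongs to a fixed set of at most $C\varepsilon^{1-J}$ points.

Rounding the vectors $\mathbf p_i$ independently turns $\Pi$ into an exchangeable prior $\Pi'$ with $K\le C\varepsilon^{1-J}$ and $p_{\Pi'}(\mathbf x)\ge e^{-2Jn\varepsilon^2}p_\Pi(\mathbf x)$. Applying (13) to $\Pi'$ gives
$$\log\frac{p_\Pi(\mathbf x)}{Q(\mathbf x)}\le C\varepsilon^{1-J}L^{2J+2}+2Jn\varepsilon^2.$$
Take $\varepsilon=L^2n^{-1/(J+1)}$ if this is at most one. Both terms are then $O(n^{(J-1)/(J+1)}L^4)$. Otherwise $n$ is bounded in terms of $J$, and $\varepsilon=1$ suffices after enlarging $C$. □

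### A.5 Proof of Theorem 2

In both parts, $\kappa\ge2$. By choosing $c_0$ small, we can therefore make $n/(N\log^4n)$ exceed any given constant. In particular, we may assume that $N\le n$, $m\le2\log n$, $n\ge8J$ and
$$r:=\frac n{8mN}\ge8\log n.$$
Put $\varepsilon=\sqrt{2(\log n)/r}$. Let $\Lambda\subset\Delta$ consist of the vectors whose first $J-1$ coordinates lie in $1/J+3\varepsilon\mathbb Z$ and within $1/(2J^2m)$ of $1/J$. Since $m\varepsilon\le12\sqrt{N\log^4n/n}$, for small $c_0$ we have
$$|\Lambda|\ge(6J^2m\varepsilon)^{1-J}\ge\kappa.$$
Every coordinate of a member of $\Lambda$ is at least $(1-1/(2m))/J$.

For an array $\mathbf p\in\Lambda^{\mathcal X^m}$, let $\mathcal E_{\mathbf p}$ be the set of sequences in which every state $i$ is visited and
$$\big\|\mathbf n_i/|\mathbf n_i|-\mathbf p_i\big\|_\infty\le\varepsilon.$$
These sets are pairwise disjoint. We claim that $\mathcal E_{\mathbf p}$ has probability at least $1/2$ under the chain $\mathbf p$.

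Whatever the past, the next $m$ symbols form a prescribed state with probability at least $(1-1/(2m))^m/N\ge1/(2N)$. There are at least $n/(2m)$ disjoint blocks of length $m$ before time $n$. The number of visits to a state therefore stochastically dominates a binomial variable with mean at least $2r$. By Chernoff's bound, it is below $r$ with probability at most $e^{-r/4}\le n^{-2}$.

We may generate the chain by giving each state its own list of independent symbols with distribution $\mathbf p_i$, and reading one symbol per visit. Apply Hoeffding's inequality to each state, each symbol and each initial segment of the list with length between $r$ and $n$. The total probability that $\mathcal E_{\mathbf p}$ fails is at most
$$Nn^{-2}+2JNn\,e^{-2r\varepsilon^2}\le\frac1n+\frac{2J}{n^2}\le\frac12.$$
This proves the claim.

For (a), fix $k$ members of $\Lambda$. Among the $k^N$ arrays formed from them, one has $Q'(\mathcal E_{\mathbf p})\le k^{-N}$. Some sequence in this set then has likelihood ratio at least $k^N/2$.

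For (b), take each $N$-element subset of $\Lambda$ and let $\Pi$ assign its members to the states by a uniformly random bijection. This prior is exchangeable. The union of the corresponding sets $\mathcal E_{\mathbf p}$ has $p_\Pi$-probability at least $1/2$, and different subsets give disjoint unions. There are $\binom{|\Lambda|}N\ge(\kappa/N)^N$ subsets, so one of the unions has $Q'$-probability at most $(N/\kappa)^N$. It contains a sequence with the required ratio. □
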